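# The price of exceptions in proportional multicalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional multicalibration asks that a risk score have small percent error for every group at every score level. Like multicalibration, it excuses a small part of each group, and for those patients it promises nothing. We ask how much data it takes to reduce the probability $\delta$ of these exceptions, for binary outcomes on a countable feature space.

If every patient must receive a score, $\tilde O(v/(\alpha^3\rho\delta))$ records suffice, where $v$ is the VC dimension of the groups, $\alpha$ is the tolerance and $\rho$ is the risk floor. For small $\alpha,\rho,\delta$, this rate is optimal in the worst case in all three parameters, up to logarithms.

We then let the model abstain on a fixed small fraction of patients. For fixed small $\alpha$ and $\rho$, we classify every collection of groups of finite VC dimension:

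- With finite eluder dimension, exceptions can be removed entirely.
- With infinite eluder dimension and finite star number, the sample complexity is $\tilde\Theta(\log(1/\delta))$.
- With infinite star number, it is $\tilde\Theta(1/\delta)$.

The logarithmic rate requires a model that randomizes its decision to abstain. For the same groups, deterministic models need $\tilde\Theta(1/\delta)$ records. This exponential separation contrasts with ordinary multicalibration, where randomization is known not to improve the minimax rate.

**Data and Code Availability.** This paper is theoretical and uses no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1. Introduction

Hospitals use risk scores to decide who receives scarce beds and treatments. A clinician should be able to read a score in the same way for every patient. Multicalibration (Hébert-Johnson et al., 2018) supports this by bounding calibration error on many overlapping groups. La Cava, Lett and Wan (2023) observed that an absolute bound protects low-risk groups poorly. They proposed *proportional multicalibration* (PMC), which bounds percent error, and related it to *differential calibration* (DC), which bounds the ratio of outcome rates between any two groups at the same score. They left the sample complexity of PMC open.

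DC concerns every group at every score, while PMC excuses a small part of each group. The excused patients can be those whose score is unusual for their group, and these are the patients whose scores a clinician is most likely to question. We would like exceptions to be so rare that a group is unlikely to meet one during the model's whole deployment. If the cost grows like $1/\delta$, this needs a training set as large as the deployment population. If it grows like $\log(1/\delta)$, it does not.

Recent work settles the sample complexity of multicalibration for an average measure of error (Collina et al., 2026), and shows that deterministic models attain the optimal rate (Noarov and Roth, 2026). An average measure gives little weight to rare combinations of group and score. Those results therefore leave open how cheaply such combinations can be protected.

In this work, we first determine the worst-case sample complexity of PMC, with exceptions counted by whole group-and-score categories (Theorem 2). Its dependence on $\delta$ is linear.

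Our main result concerns models that may withhold the score for a small, fixed fraction of patients (Theorem 3). For every collection of finite VC dimension, the dependence on $\delta$ is then bounded, logarithmic or linear, up to lower-order logarithms. Two combinatorial dimensions decide which. For example, the cost is logarithmic for all thresholds on finitely many clinical measurements, but linear for all age brackets.

We attain the logarithmic rate by repeatedly setting aside poorly supported groups and releasing their scores with geometrically varying probabilities. The score itself is deterministic, and only its release is random. We prove that this randomness is necessary, and we give a polynomial-time version for explicitly listed groups. Related work and proofs are in the Appendix.

## 2. Reconciling Proportional and Differential Calibration

### 2.1 Preliminaries

Records $(x,y)$ are drawn independently from an unknown distribution $D$ on $\mathcal X\times\{0,1\}$, where $\mathcal X$ is countable. The groups form a known collection $\mathcal C\subseteq 2^{\mathcal X}$, possibly infinite, with VC dimension $v\ge1$.

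A *predictor* $R$ assigns to each $x$ a distribution over a finite set of scores in $[0,1]$ and the symbol $\bot$, which means that it abstains. It is *deterministic* if all these distributions are point masses. Its *abstention rate* is $P(R=\bot)$.

We write $\tilde O(Q)$ for $Q$ times a power of $\log(2+Q)$, and use $\tilde\Theta$ similarly. Thus $\tilde\Theta(\log(1/\delta))$ hides only powers of $\log\log(1/\delta)$. The letters $c,C$ denote positive absolute constants.

### 2.2 Proportional multicalibration with exceptions

For a group $S$ and a score $r$, the *category* $(S,r)$ is the event $\{x\in S,\ R=r\}$.

**Definition 1 ($(\alpha,\delta)$-PMC).** Fix $\alpha,\rho\in(0,1]$. A category of positive probability, with mean outcome $\bar y$, is *exceptional* if
$$|\bar y-r|>\alpha\max(\bar y,\rho).$$
A predictor is $(\alpha,\delta)$-PMC if, for every $S\in\mathcal C$, the exceptional categories of $S$ have total probability at most $\delta$.

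The cutoff is the one used by the PMCBoost algorithm of La Cava et al. Suppose that all groups have probability at least $\gamma$ and all category means are at least $\rho$. Then a deterministic, non-abstaining $(\alpha,\alpha\gamma)$-PMC predictor satisfies their definition of $\alpha$-PMC.

Like their algorithm, we excuse whole categories. Their continuous definition also allows excusing part of a category, and we claim no lower bounds for that weaker version.

**Definition 2 (Sample complexity).** Let $n_{\rm rand}(\beta,\delta)$ be the least number of records from which some learner, for every $D$, returns with probability at least $2/3$ an $(\alpha,\delta)$-PMC predictor with abstention rate at most $\beta$. Define $n_{\det}(\beta,\delta)$ in the same way for deterministic predictors. The learner may randomize during training in both cases.

### 2.3 Differential calibration holds only outside the exceptions

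**Proposition 1.** *Let $\alpha<1$ and $r\ge(1+\alpha)\rho$. Any two non-exceptional categories of positive probability with score $r$ have mean outcomes within a factor $\frac{1+\alpha}{1-\alpha}$ of each other.*

This is the implication from PMC to DC given by La Cava et al., with the exceptions made explicit. They cannot be ignored. One rare patient type with risk $0$ and score $1/2$ can form a category by itself, which makes a DC ratio infinite. So $\delta$ plays a role like that of the second parameter in approximate differential privacy.

### 2.4 Without abstention, exceptions have a linear price

**Theorem 2.**

*(a) For $\alpha,\rho\in(0,1]$ and $\delta\in(0,1/2]$,*
$$n_{\det}(0,\delta)=\tilde O\!\left(\frac{v}{\alpha^3\rho\,\delta}\right).$$

*(b) For $\alpha\le c$, $\rho\le1/4$ and $0<\delta\le c/\log(1/\alpha)$, there is a collection of $O(\alpha^{-4})$ groups for which*
$$n_{\rm rand}(0,\delta)\ge\frac{c}{\alpha^3\rho\,\delta\,\log^4(1/\alpha)}.$$
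*This holds even if every group is known to have probability at least $1/4$.*

The collection in (b) has $v=O(\log(1/\alpha))$, so the bounds match up to logarithms. Taking $\delta=\alpha\gamma$ shows that PMC can be learned from $\tilde O(v/(\alpha^4\gamma\rho))$ records. By comparison, a direct reduction to average calibration error needs accuracy $\alpha\rho\delta$, at a cost of order $(\alpha\rho\delta)^{-3}$.

## 3. Selective Proportional Multicalibration

We now allow an abstention rate $\beta>0$. Categories consist only of patients who receive a score. Withholding scores from one group therefore changes the categories of every group that overlaps it, and can create new exceptions. Two dimensions describe how far this effect can spread. Both are centered at the empty set.

**Definition 3.** Consider points $x_1,\dots,x_t$ and groups $S_1,\dots,S_t\in\mathcal C$ with $x_i\in S_i$ for all $i$.

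- The *eluder dimension* $d$ is the supremum of $t$ over such sequences with $x_i\notin S_l$ whenever $l<i$.
- The *star number* $s$ is the supremum of $t$ over such sequences with $x_i\notin S_l$ whenever $l\ne i$.

We always have $v\le s\le d$.

**Theorem 3 (Classification).** *Fix $0<\alpha\le1/400$, $0<\rho\le1/4$, $0<\beta\le1/32$ and any collection $\mathcal C$. As $\delta\to0$, with constants depending on $\alpha,\rho,\beta$ and $\mathcal C$:*

| Collection | $n_{\rm rand}(\beta,\delta)$ | $n_{\det}(\beta,\delta)$ |
|---|---|---|
| $d<\infty$ | $O(1)$ | $O(1)$ |
| $d=\infty,\ s<\infty$ | $\tilde\Theta(\log(1/\delta))$ | $\tilde\Theta(1/\delta)$ |
| $s=\infty,\ v<\infty$ | $\tilde\Theta(1/\delta)$ | $\tilde\Theta(1/\delta)$ |
| $v=\infty$ | $\infty$ | $\infty$ |

*For either kind of predictor, $\delta=0$ is attainable from finitely many records if and only if $d<\infty$.*

Every finite collection lies in the first row. The groups $\{x_a\le t\}$ and $\{x_a\ge t\}$, over $p$ rational-valued features and all thresholds $t$, lie in the second. They form $2p$ chains, and no two groups of a star are nested, so $s\le2p$. Intervals, conjunctions of thresholds on two features, and halfplanes lie in the third row.

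**Comparison to differential calibration.** By Proposition 1, the case $\delta=0$ gives DC with no excused category at all scores above $(1+\alpha)\rho$. Theorem 3 identifies exactly the collections for which exception-free PMC can be learned.

**Comparison to multicalibration.** For average calibration error, controlling thresholds also controls intervals, up to a factor of two. Deterministic and randomized predictors also share the same minimax rate (Noarov and Roth, 2026). Both equivalences fail here by an exponential margin.

### 3.1 Learning selective predictors

We shift the outcome to $z=y+\rho$ and use a geometric grid. Set
$$\kappa=\frac{\alpha}{13},\qquad J=\Big\lceil\frac{\ln(1+1/\rho)}{\kappa}\Big\rceil,\qquad h=\frac{\ln(1+1/\rho)}{J},\qquad u_j=\rho e^{jh}\quad(0\le j\le J).$$
Level $j$ reports the score $u_j-\rho$.

For $E\subseteq\mathcal X$, let $M(E)=P(x\in E)$ and $Z(E)=\mathbb E[z\mathbf 1_E]$. At level $j$, for a sign $\sigma=\pm1$, define
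$$\Delta^\sigma_t(E)=\sigma\big(Z(E)-e^{\sigma t}u_jM(E)\big).$$
This is at most zero for both signs exactly when $E$ is null or its mean of $z$ is within a factor $e^t$ of $u_j$.

Let hats denote averages over $n$ fresh records. We *flag* $E$ with sign $\sigma$ if $\hat\Delta^\sigma_{3\kappa}(E)>-b$, where $b=Cs\ln n/(\kappa n)$. A set avoids being flagged only when the data confirm its score with a margin.

> **Algorithm 1: Ramp**
>
> **Input:** level sets $L_0,\dots,L_J$ partitioning $\mathcal X$, and $n$ fresh records.
>
> 1. Set $T=\lceil\ln(1/\delta)/\kappa\rceil$.
> 2. For each level $j$, set $K_0=L_j$. For $l=1,\dots,T$, obtain $K_l$ from $K_{l-1}$ by removing every group $S$ for which $S\cap K_{l-1}$ is flagged.
> 3. The *depth* of $x\in L_j$ is the largest $l$ with $x\in K_l$. At depth $l$, report $u_j-\rho$ with probability $e^{-\kappa(T-l)}$, and otherwise abstain.

Ramp stops after $T$ rounds even if groups are still being flagged. A group that passes the first round has only one unconfirmed layer, its deepest. That layer changes the release probabilities by a factor of at most $e^\kappa$, so it cannot spoil calibration. A group that fails the first round receives scores with probability at most $\delta$.

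To keep the abstention rate low, we first train the level sets so that no sequence of removals can expose much bias.

**Theorem 4.** *Let $\alpha,\rho\in(0,1]$ and $\beta,\delta\in(0,1/2]$.*

*(a) If $s<\infty$, then*
$$n_{\rm rand}(\beta,\delta)=\tilde O\!\left(\frac{s^2\log(1/\delta)}{\alpha^4\rho\,\beta}\right).$$
*The predictor randomizes only its decision to abstain.*

*(b) If $d<\infty$, then*
$$n_{\det}(\beta,0)=\tilde O\!\left(\frac{s\,d}{\alpha^3\rho\,\beta}\right).$$

The learners in Theorems 2 and 4 need not be computationally efficient. Boosting keeps the logarithmic dependence on $\delta$, at a higher cost in the other parameters.

**Proposition 5.** *Let $\mathcal C$ be a list of $k$ groups with membership tests, and let $s$ be a known bound on its star number. The guarantee of Theorem 4(a) can be obtained from $\tilde O\big(s^3\log(1/\delta)/(\alpha^6\beta^2\rho)\big)$ records, in time polynomial in $k$ and the number of records.*

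### 3.2 The dimensions force these rates

**Theorem 6.** *Let $\alpha\le1/400$, $\rho\le1/4$, $0<\beta\le1/32$ and $0\le\delta\le\beta$, with $\beta/0=\infty$. Put $\nu=c/(\alpha^2\rho\beta)$. For every collection and every positive integer $t$:*

*(a) $n_{\rm rand}(\beta,\delta)\ge\nu t$ if $t\le\min(s-1,\beta/\delta)$, or if $t\le v-1$.*

*(b) $n_{\rm rand}(\beta,\delta)\ge\nu t/\log(2t)$ if $t\le\min\big(d-1,\log_{202}(\beta/\delta)\big)$.*

*(c) $n_{\det}(\beta,\delta)\ge\nu t/\log(2t)$ if $t\le\min(d-1,\beta/\delta)$.*

Abstention is needed for any improvement over the linear rate. Taking $t=1$ and $\beta=202\delta$ in (b) gives $n_{\rm rand}(0,\delta)\ge c/(\alpha^2\rho\delta)$ for small $\delta$ and every collection with $d\ge2$.

## 4. Discussion and Conclusion

The excused part of each group is usually treated as a technical detail. We have shown that, once a model may abstain, the cost of shrinking it depends on the structure of the groups. For thresholds on individual measurements, exceptions can be made exponentially rare in the sample size, provided that scores are withheld at random. For age brackets, no such gain is possible in the worst case.

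Several limitations remain. Our bounds with abstention are tight in $\delta$ up to the stated logarithms, but not in $\alpha$ or $s$. The constants are large, and we have not evaluated the algorithms on clinical data. The abstention budget applies to the whole population, so a small group may bear much of it. Taking $\beta=\beta'\gamma$ limits abstention to a fraction $\beta'$ of each group of probability at least $\gamma$.

## Appendix A

### A.1 Related Work

**Sample complexity.** Collina et al. (2026) prove the rate $\tilde\Theta(\varepsilon^{-3})$ for average multicalibration error. Theorem 2(b) borrows their monotone hard instance and dyadic decomposition. It needs a further argument because an exceptional category can have arbitrary bias.

Lemma 7 follows the minimax and exponential-weights approach of Gupta et al. (2022) and Noarov et al. (2025). Its use of confidence intervals to obtain a deterministic predictor is an idea of Noarov and Roth (2026). Lu et al. (2026) give a polynomial separation between deterministic and randomized predictors for the weaker notion of calibrated multiaccuracy.

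**Abstention.** Fisch et al. (2022) study calibration among accepted inputs, and Casacuberta and Kanade (2025) combine abstention with multigroup guarantees. Yang et al. (2026) certify ranges of scores without conditioning on groups. To our knowledge, the dependence on the probability of exceptions has not been classified before.

**Dimensions and privacy.** Hanneke and Yang (2015) introduced the star number and showed that it separates logarithmic from linear label complexity in active learning. Li et al. (2022) and Hanneke (2024) relate it to the eluder dimension. Our VC bound for unions of groups is a form of an observation in Hanneke (2024). Release probabilities that grow geometrically from $\delta$ appear in private partition selection (Desfontaines et al., 2022).

### A.2 Supporting Lemmas

Throughout, $n\ge J+1$. We have $\kappa/2\le h\le\kappa$, and hence
$$U:=\sum_j\frac1{u_j}\le\frac{4}{\rho\kappa},\qquad J+1\le2U.$$
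We use three facts.

**(F1)** A category at level $j$ whose mean of $z$ is within a factor $e^{5\kappa}$ of $u_j$ is not exceptional. Indeed,
$$|\bar y-r|\le(e^{5\kappa}-1)(\bar y+\rho)\le\alpha\max(\bar y,\rho).$$

**(F2)** For $0\le t\le t'\le5\kappa$,
$$\Delta^\sigma_t(E)\ge\Delta^\sigma_{t'}(E)+\tfrac12(t'-t)\,u_jM(E).$$

**(F3)** (Relative VC bounds; Boucheron et al., 2005, Theorem 5.1.) Suppose a class of events has at most $e^g$ traces on any $2n$ points, and put $g'=g+\ln(8/\zeta)$. With probability at least $1-\zeta$, every event in the class satisfies
$$P-\hat P\le2\sqrt{Pg'/n},\qquad \hat P-P\le2\sqrt{\hat Pg'/n}.$$

For $f:\mathcal X\to\{-1,0,1\}$ and level sets $L_j$, write
$$\Delta_j(f)=\mathbb E\big[\mathbf 1_{L_j}(x)\,f(x)\,(z-e^{\kappa f(x)}u_j)\big].$$

**Lemma 7 (Training the level sets).** *Let $\mathcal F$ be a class of $\{-1,0,1\}$-valued functions with at most $e^g$ traces on any $2n$ points, where $g\ge\ln n$. From $O(n)$ records one can learn a partition $L_0,\dots,L_J$ such that, with probability at least $0.95$,*
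$$\Delta_j(f)\le\frac{Cg\ln n}{\kappa n}\qquad\text{for all }j\text{ and all }f\in\mathcal F.$$

*Proof.* **Step 1: reduction to a finite class.** Draw $n$ points and keep one function for each trace of $\mathcal F$ on them. Call the resulting class $\mathcal F'$. Apply (F3) to the disagreement sets of pairs of functions. With probability $0.99$, every $f$ has a representative $f'$ with $P(f\ne f')\le Cg/n$.

Since $|\Delta_j(f)-\Delta_j(f')|\le6P(f\neq f')$, it suffices to treat $\mathcal F'$. Merge points on which all functions in $\mathcal F'$ agree. This leaves finitely many *atoms*, which we also denote by $x$. Put $\lambda_x=nP(x)$ and $a_x=\mathbb E[z\mid x]$.

**Step 2: confidence sets.** Draw two independent samples of Poisson$(n)$ size. They use at most $200n$ records with probability $0.99$. Let $N_x$ and $\hat a_x$ be the count and the mean of $z$ for atom $x$ in the first sample. With $\ell=\ln(300n)$, put
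$$\bar\lambda_x=2N_x+8\ell,\qquad I_x=\{a\in[\rho,1+\rho]:N_x(\sqrt a-\sqrt{\hat a_x})^2\le\ell\}.$$
An unseen atom gets the whole interval.

Bernoulli relative entropy satisfies $\mathrm{KL}(\hat p\|p)\ge(\sqrt{\hat p+\rho}-\sqrt{p+\rho})^2$. So, by Chernoff's bound, $a_x\notin I_x$ has probability at most $2e^{-\ell}$ given $N_x$. The expected number of atoms seen is at most $n$.

The event $\lambda_x>\bar\lambda_x$ requires $\lambda_x>8\ell$, which holds for at most $n$ atoms. It also requires $N_x<\lambda_x/2$, which then has probability at most $e^{-\ell}$. Thus, with probability $0.99$, every $(\lambda_x,a_x)$ lies in $Q_x=[0,\bar\lambda_x]\times I_x$. Condition on a first sample for which this holds.

By the triangle inequality and $(\sqrt a-\sqrt{a'})^2\le1$,
$$\bar\lambda_x(\sqrt a-\sqrt{a'})^2\le16\ell\qquad(a,a'\in I_x).\tag{1}$$

**Step 3: a good level exists against any mixture.** Let $\eta=10^{-4}\kappa/\ell$. For $\sigma\in\{-1,0,1\}$, define
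$$\phi_j^\sigma(z)=\eta\sigma(z-e^{\sigma\kappa}u_j),\qquad \Gamma_j^\sigma(\lambda,a)=\lambda\,\mathbb E_a\Big[\frac{\phi_j^\sigma}{1-\phi_j^\sigma}\Big],$$
where $\mathbb E_a$ is taken over $z\in\{\rho,1+\rho\}$ with mean $a$. Note that $|\phi_j^\sigma|\le1/2$.

We claim that for any distribution of $(\lambda,a)$ on $Q_x$, some $j$ satisfies $\mathbb E\,e^{\Gamma_j^\sigma}\le1$ for all $\sigma$.

This is trivial for $\sigma=0$ or $\mathbb E\lambda=0$. Otherwise let $\bar a=\mathbb E[\lambda a]/\mathbb E\lambda\in I_x$, and choose $u_j$ within a factor $e^{\kappa/2}$ of $\bar a$. Then
$$\sigma(\bar a-e^{\sigma\kappa}u_j)\le-\kappa\bar a/3,\qquad \mathbb E_a[(\phi_j^\sigma)^2]\le3\eta^2(a+\bar a).$$
Since $\phi/(1-\phi)\le\phi+2\phi^2$ and $12\eta\le\kappa/12$,
$$\Gamma_j^\sigma\le Y:=\lambda\eta\big[(\sigma+6\eta)(a-\bar a)-\kappa\bar a/4\big],\qquad \mathbb EY=-\tfrac14\eta\kappa\bar a\,\mathbb E\lambda .$$
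Let $\psi^2=16\ell/\bar\lambda_x$. By (1), $|a-\bar a|\le2\psi\sqrt{\bar a}+\psi^2$. There are two cases.

- If $\psi\le\kappa\sqrt{\bar a}/20$, then $|a-\bar a|\le\kappa\bar a/8$, and $Y\le0$ everywhere.
- Otherwise $\lambda\bar a\le6400\ell/\kappa^2$ and $\lambda|a-\bar a|\le656\ell/\kappa$, so $|Y|\le1$. Inequality (1) also gives $\lambda(a-\bar a)^2\le32\ell(a+\bar a)$. Hence $Y^2\le2\eta^2\ell\lambda(128a+528\bar a)$, and
$$\mathbb EY^2\le1312\,\eta^2\ell\,\bar a\,\mathbb E\lambda\le-\mathbb EY.$$
Now use $e^Y\le1+Y+Y^2$.

This proves the claim.

**Step 4: assigning the atoms.** Keep weights $W_{j,f}$ for $f\in\mathcal F'$, initially $1$, and process the atoms in a fixed order. At atom $x$, the claim and the minimax theorem give a distribution $q$ on levels with
$$\sum_jq_j\sum_fW_{j,f}\big(e^{\Gamma_j^{f(x)}(\lambda,a)}-1\big)\le0\qquad\text{for all }(\lambda,a)\in Q_x.$$
Draw $j\sim q$ and assign $x$ permanently to $L_j$. Only then inspect the records of the second sample in $x$. For each of them, and each $f$, divide $W_{j,f}$ by $1-\phi_j^{f(x)}(z)$.

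Records in different atoms are independent. For a function $F>0$, the product of $F(z)$ over the records in $x$ has mean $\exp(\lambda_x\mathbb E_{a_x}[F-1])$. This has two consequences.

- Taking $F=1/(1-\phi)$ shows that $\sum_{j,f}W_{j,f}$ is a supermartingale.
- Taking $F=1-\phi$ shows that $e^{n\eta\Delta_j(f)}/W_{j,f}$, with $\Delta_j(f)$ summed over the atoms assigned so far, is a martingale of mean $1$.

Apply Markov's inequality to the sum over $(j,f)$ in each case. With probability $0.98$, all $W_{j,f}$ and all these ratios are at most $100(J+1)|\mathcal F'|$. Multiplying the two bounds gives $n\eta\Delta_j(f)\le Cg$. ∎

Let $\mathcal U$ be the class of arbitrary unions of groups, including the empty union. If $\mathcal U$ shatters a finite set, then each point of that set is the trace of a single group. So $\mathcal U$ has VC dimension at most $s$. By Sauer's lemma, the sets $S\setminus V$ with $S\in\mathcal C$ and $V\in\mathcal U$ have at most $(2n+1)^{2s}$ traces on $2n$ points.

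**Lemma 8 (Flags).** *Fix the level sets. With probability at least $0.99$, the following hold for all sets $E,E'$ of the form $L_j\cap S\setminus V$.*

1. *If $E$ is flagged with sign $\sigma$, then $\Delta^\sigma_{2\kappa}(E)\ge-3b$.*
2. *If $E$ is not flagged, then $\Delta^\sigma_{4\kappa}(E)\le0$ for both signs.*
3. *If $\hat M(E')\le\hat M(E)$, then $M(E')\le2M(E)+b$.*

*Proof.* Apply (F3) to the events $\{x\in E\}$ and $\{x\in E,\ y=1\}$. Use $2\sqrt{Pg'/n}\le\epsilon P+g'/(\epsilon n)$ with $\epsilon=1-e^{-\kappa/2}$, and likewise for $\hat P$. If the constant in $b$ is large enough, then
$$e^{-\kappa/2}P-b/10\le\hat P\le e^{\kappa/2}P+b/5,$$
and the same holds with $P$ and $\hat P$ exchanged. This gives item 3.

Since $Z(E)=\rho M(E)+P(x\in E,y=1)$ and $u_j\le2$, it also gives
$$e^{-\sigma\kappa/2}\Delta^\sigma_{4\kappa}(E)-b\ \le\ \hat\Delta^\sigma_{3\kappa}(E)\ \le\ e^{\sigma\kappa/2}\Delta^\sigma_{2\kappa}(E)+b.$$
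Items 1 and 2 follow. ∎

**Lemma 9 (Assouad's argument).** *Consider distributions indexed by $\theta\in\{0,1\}^t$. Each of $t$ points $x_i$ has probability $\mu$ and risk $p_i+\theta_i\xi\in[\rho,1/2]$, and nothing else depends on $\theta$. Suppose a fixed rule guesses $\theta_i$ from $R(x_i)$, with average error at most $1/8$ whenever $R$ meets the learning goal. Then a learner needs at least $\rho/(100\mu\xi^2)$ records.*

*Proof.* With fewer records, changing one bit changes the law of the sample by relative entropy at most $2n\mu\xi^2/\rho<1/50$. By Pinsker's inequality, the total variation is below $1/10$. For uniform $\theta$, every guess then errs with probability at least $0.45$. But a successful learner gives average error at most $\frac13+\frac23\cdot\frac18<0.45$. ∎

### A.3 Proofs for Theorems in the Main Text

**Proposition 1.** A non-exceptional category with $\bar y<\rho$ would have $r<(1+\alpha)\rho$. Hence $\bar y\ge\rho$, and $r/(1+\alpha)\le\bar y\le r/(1-\alpha)$. ∎

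**Theorem 2(a).** Apply Lemma 7 to $\mathcal F=\{\pm\mathbf 1_S:S\in\mathcal C\}$, with $g=O(v\ln n)$. Report $u_j-\rho$ on $L_j$.

If the category $E=S\cap L_j$ is exceptional, then (F1) gives $\Delta^\sigma_{5\kappa}(E)>0$ for some $\sigma$. By (F2),
$$2\kappa u_jM(E)\le\Delta_\kappa^\sigma(E)\le\frac{Cv\ln^2n}{\kappa n}.$$
Summing over levels, the exceptions of $S$ have probability at most
$$\frac{CUv\ln^2n}{\kappa^2n}=O\Big(\frac{v\ln^2n}{\alpha^3\rho n}\Big).\qquad∎$$

**Theorem 2(b).** *Construction.* Let $H$ be the largest integer with $4000H2^H\alpha\le1$. Put
$$N=2^H,\qquad\tau=2\alpha\rho,\qquad\xi=1000H\tau,\qquad\pi=1600H\delta\le1/2.$$
Points $i=0,\dots,N-1$ each have probability $\pi/N$ and risk $p_i=\rho+(2i+\theta_i)\xi\le2\rho$. Two further points $*_0,*_1$ have risks $0$ and $1$ and share the remaining probability equally.

At each of the $H+1$ dyadic scales, take a four-wise independent family of uniform signs on the dyadic blocks, with $O((\text{number of blocks})^4)$ members. Each member defines a set $A$ of positively signed points and its complement $A^c$ in $\{0,\dots,N-1\}$. Call these sets *basic*. The coarsest scale makes the full set basic. The groups are $A\cup\{*_0\}$ and $A\cup\{*_1\}$ for all basic $A$. There are $O(N^4)$ of them.

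For a given score, the non-exceptional means form an interval. If $(A,r)$ has a mean below that interval, adding $*_0$ keeps it below. If the mean is above, adding $*_1$ keeps it above. So, for an $(\alpha,\delta)$-PMC predictor, each basic set has exceptions of probability at most $2\delta$.

*Most scores are accurate.* Fix a score $r$. Let $w_i=P(x=i,R=r)$, $W=\sum_iw_i$ and $B(A)=\sum_{i\in A}w_i(p_i-r)$. If $(A,r)$ is not exceptional, then $|B(A)|\le\tau W$. Call $r$ *inaccurate* if $\sum_iw_i|p_i-r|>\xi W/64$.

The risks increase with $i$. So the sets where $p_i-r$ is positive and nonpositive split into at most $2H$ dyadic blocks in total. For inaccurate $r$, some block $I$ therefore has $|B(I)|>\xi W/(128H)$.

At the scale of $I$, the random sum $Y=B(A)-B(A^c)$ satisfies $\mathbb EY^2\ge B(I)^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/16$,
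$$|Y|\ge\frac{\xi W}{256H}>3\tau W.$$
Suppose the full set is not exceptional at $r$, so that $|B(A)+B(A^c)|\le\tau W$. Then both $(A,r)$ and $(A^c,r)$ are exceptional, and together they have probability $W$.

Average over a uniform scale and its signs. The inaccurate scores have total weight at most
$$2\delta+\tfrac{16(H+1)}3\cdot4\delta\le45H\delta<\pi/32.$$

*Decoding.* Guess $\theta_i$ by the nearer of the two possible risks. At any other score, Markov's inequality bounds the weight of wrong guesses by $W/32$. The average error is thus below $1/8$. Lemma 9 gives $n\ge N\rho/(100\pi\xi^2)$. Since $N\ge c/(\alpha H)$ and $H\le\log_2(1/\alpha)$, this is the stated bound. ∎

**Theorem 4(a).** Let $\mathcal F_T$ consist of the functions $\sum_{l\le T}\sigma_l\mathbf 1_{S_l\setminus V_l}$ with disjoint supports, where $\sigma_l\in\{-1,0,1\}$, $S_l\in\mathcal C$ and $V_l\in\mathcal U$. Apply Lemma 7 to $\mathcal F_T$, with $g=O(sT\ln n)$, and write its bound as
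$$b_1=O\big(sT\ln^2n/(\kappa n)\big).$$
Run Algorithm 1, and assume the conclusions of Lemmas 7 and 8.

*Calibration.* Fix a level $j$ and a group $S$. Let $i\in\{0,\dots,T\}$ be the number of initial rounds in which $S$ is not flagged. Every point of $S\cap L_j$ has depth at most $i$.

If $i=0$, the category has probability at most $e^{-\kappa T}M(L_j)\le\delta M(L_j)$. Such categories total at most $\delta$ over all levels.

Suppose $i\ge1$. Put $\omega_l=e^{-\kappa(T-l)}$ for $l\ge0$ and $\omega_{-1}=0$. Let $w(x)$ be the release probability, and define
$$w'(x)=\sum_{l=0}^{i-1}(\omega_l-\omega_{l-1})\mathbf 1_{K_l}(x).$$
This is the release probability with the depth capped at $i-1$. Therefore
$$w'\le w\le e^\kappa w'\qquad\text{on }S\cap L_j.\tag{2}$$
None of the sets $S\cap K_0,\dots,S\cap K_{i-1}$ was flagged. Taking a nonnegative combination of the inequalities in Lemma 8(2) gives
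$$e^{-4\kappa}u_j\,\mathbb E[w'\mathbf 1_S]\le\mathbb E[zw'\mathbf 1_S]\le e^{4\kappa}u_j\,\mathbb E[w'\mathbf 1_S].$$
By (2) and $z>0$, the same holds for $w$, restricted to $L_j$, with $5\kappa$ in place of $4\kappa$. The category is not exceptional, by (F1).

*Abstention.* Fix a level. In round $l$, let the *witness* $E_l=S_l\cap K_{l-1}$ be a flagged set of largest empirical probability, with sign $\sigma_l$. If nothing is flagged, take $E_l=\emptyset$ and $\sigma_l=0$.

Any finite subset of $K_{l-1}\setminus K_l$ is covered by flagged groups. In a minimal cover, each group has a point that belongs to no other. So a minimal cover is a star and has at most $s$ members. By Lemma 8(3) and countability of $\mathcal X$,
$$M(K_{l-1}\setminus K_l)\le s\,(2M(E_l)+b).\tag{3}$$

The witnesses are disjoint, and $\sum_l\sigma_l\mathbf 1_{E_l}$ is the restriction to $L_j$ of a function in $\mathcal F_T$. Lemma 7, Lemma 8(1) and (F2) give
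$$b_1\ge\sum_l\Delta_\kappa^{\sigma_l}(E_l)\ge\frac{\kappa u_j}{2}\sum_lM(E_l)-3Tb.\tag{4}$$
The predictor never abstains on $K_T$. Sum (3) over rounds and levels and use (4):
$$P(R=\bot)=O\Big(\frac{sU(b_1+Tb)}{\kappa}\Big)=O\Big(\frac{s^2\ln(1/\delta)\ln^2n}{\alpha^4\rho n}\Big).\qquad∎$$

**Theorem 4(b).** Apply Lemma 7 to $\mathcal F_d$. At each level, start from $K=L_j$. While some group has a nonempty, flagged intersection with $K$, remove that one group from $K$.

Choosing a point from each removed piece gives a sequence as in the definition of the eluder dimension. So there are at most $d$ removals. Report $u_j-\rho$ on the final set $K$, and abstain on the rest of $L_j$.

Every category is now empty or unflagged. By Lemma 8(2) and (F1), none is exceptional. Inequality (4) applies to the removed pieces, with $T=d$. Summing over levels bounds the abstention rate by $O(sd\ln^2n/(\alpha^3\rho n))$. ∎

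**Proposition 5.** Start with every point at level $J$. Repeat the following $N$ times. Run Algorithm 1 on fresh records and save its predictor. Then move every witness one level in the direction of its sign, unless this would leave the grid.

Replace $\ln n$ by $\ln(nN)$ in $b$, so that the conclusions of Lemma 8 hold in all iterations with probability $0.99$. The calibration argument for Theorem 4(a) used only Lemma 8. So every saved predictor is $(\alpha,\delta)$-PMC.

Let $u(x)$ be the current grid value of $x$, and consider the potential
$$\Phi=\mathbb E\big[z/u(x)+\ln(u(x)/\rho)\big]\ge0.$$
Initially $\Phi\le\Lambda:=1+\ln(1+1/\rho)$. Moving a witness $E$ from level $j$ changes $\Phi$ by
$$\frac{Z(E)}{u_j}(e^{-\sigma h}-1)+\sigma hM(E)\le-\frac{h\kappa}{2}M(E)+\frac{6hb}{u_j}.$$
This follows from Lemma 8(1), together with $he^{-h/2}\le1-e^{-h}\le h$ for $\sigma=1$, and $e^h-1\le he^h$ for $\sigma=-1$.

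If the move would leave the grid, then $\Delta_0^\sigma(E)\le0$. Lemma 8(1) and (F2) then give $\kappa u_jM(E)\le3b$. The right side above is nonnegative in that case, so the bound still holds.

Summing over iterations, in some iteration the witnesses have total probability $O(\Lambda/(\kappa^2N)+TbU/\kappa)$. By (3), that predictor has abstention rate at most $\beta/4$ when
$$N=O\Big(\frac{s\Lambda}{\alpha^2\beta}\Big),\qquad n=\tilde O\Big(\frac{s^2T}{\alpha^3\rho\beta}\Big).$$
Choose the saved predictor with the lowest estimated abstention rate on $O(\log(2N)/\beta)$ further records. By Chernoff's bound, its rate is at most $\beta$ with probability $0.99$. Each round tests $k$ groups per level, which gives the running time. ∎

**Theorem 6.** In each construction, some *hard points* share probability $\pi=32\beta$ equally. Hard point $x_i$ has risk $\rho+\theta_i\xi$, where $\xi=400\alpha\rho$. The remaining probability lies on one point outside all the groups that we use.

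Put $\tau=2\alpha\rho=\xi/200$. Every non-exceptional category of those groups has $|\bar y-r|\le\tau$. We guess $\theta_i$ by the nearer of the two risks. Abstention contributes average error at most $1/32$. By Lemma 9, it suffices to bound the total error by $1/8$. The resulting lower bound is $\nu$ times the number of hard points.

*(a)* Take a star of size $t+1$ and make its first $t$ points hard. Each lies alone in its group, so a score leads to a wrong guess only in an exceptional category. This contributes error at most $t\delta/\pi\le1/32$.

If instead $t\le v-1$, take $t+1$ shattered points and make $t$ of them hard. Some group traces exactly the hard points with $\theta_i=0$, and another traces those with $\theta_i=1$. Exceptions contribute error at most $2\delta/\pi\le1/16$.

*(b)* Take an eluder sequence of length $t+1$. Use the groups $S_1,\dots,S_t$, and put the remaining probability on $x_{t+1}$. Each of $x_1,\dots,x_t$ lies in between $1$ and $t$ of these groups. So, for some $m\ge1$, at least $t/\log_2(2t)$ of them lie in at least $m$ and fewer than $2m$ groups. Make these the hard points.

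Call a score *low* if $r\le\rho+2\tau$, *high* if $r\ge\rho+\xi-2\tau$, and *intermediate* otherwise.

Fix an intermediate score $r$. Write $w_i=P(x=x_i,R=r)$ and $W_i=w_1+\dots+w_i$. The category $(S_i,r)$ contains only $x_i$ and earlier points. If $w_i>0$, the risk of $x_i$ differs from $r$ by at least $2\tau$. The risk of every hard point differs from $r$ by at most $\xi$. So if the category is not exceptional,
$$2\tau w_i-\xi W_{i-1}\le\tau(w_i+W_{i-1}),\qquad\text{that is,}\qquad w_i\le201\,W_{i-1}.$$
If it is exceptional, $w_i$ is at most its probability. Summing over intermediate scores, the totals obey $\overline W_i\le202\,\overline W_{i-1}+\delta$. Hard points therefore receive intermediate scores with total probability at most $202^t\delta\le\beta$.

In a non-exceptional category with a low or high score, wrong guesses make up a fraction at most $3\tau/\xi=0.015$. Let $e$ be the total probability of wrong guesses on hard points at low and high scores. Summing over the $t$ groups counts each hard point between $m$ and $2m$ times, so
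$$me\le0.015\cdot2m\pi+t\delta.$$
Since $t\delta\le\beta$, we get $e\le0.03\pi+\beta$. The total average error is at most $3/32+0.03<1/8$.

*(c)* Use the construction in (b). For a deterministic predictor, every category of positive probability contains a whole hard point. It therefore has probability at least $32\beta/t>\delta$, and cannot be exceptional. The argument for (b) now applies with $\delta$ replaced by $0$. ∎

**Theorem 3.** The first row follows from Theorem 4(b).

In the second row, Theorems 4(a) and 6(b) give the randomized rate. Theorems 2(a) and 6(c) give the deterministic rate.

The third row follows from Theorems 2(a) and 6(a), since $n_{\rm rand}\le n_{\det}$. The fourth follows from Theorem 6(a) by letting $t\to\infty$.

Finally, if $d=\infty$ and $\delta=0$, Theorem 6(b) applies for every $t$, so no finite sample suffices. ∎
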